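# Optimal Rates for Averaged Relaxed Cutters under Linear Regularity: Theory and Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained by tuning the averaged relaxed cutter method for two closed convex sets. We assume that the sets are $\kappa$-linearly regular and that each cutter moves every point by at least a fraction $\eta=\cos\phi>0$ of its distance to the set. For fixed $\eta<1$ and $\kappa\to\infty$, the best worst-case linear rate with constant parameters is
$$1-(2+o(1))\frac{1-\sin\phi}{\kappa^2\sin\phi}.$$
It is attained by over-relaxing both cutters by the factor $2/(1+\sin\phi)$. For every $\kappa\ge8$, the optimal number of iterations per digit of accuracy has order $\kappa+\kappa^2\sin\phi/(1-\sin\phi)$, even if arbitrary convex combinations of earlier iterates and their reflections are allowed. Such methods therefore achieve order $\kappa$ exactly when $1-\eta=O(\kappa^{-2})$. The lower bounds use subgradient projectors, in $\mathbb R^3$ whenever $\tan\phi\ge4/\kappa$.

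## 1 Introduction

A cutter replaces the projection onto a convex set by the projection onto a separating hyperplane. Díaz Millán, Lindstrom and Roshchina [5] seek a point in the intersection of two closed convex sets $A,B$ by iterating
$$\mathcal T=\lambda\mathcal R_B^\mu\mathcal R_A^\gamma+(1-\lambda)\operatorname{Id},\qquad \mathcal R_S^\gamma=\operatorname{Id}+(2-\gamma)(\mathcal P_S-\operatorname{Id}),\tag{1}$$
where $\mathcal P_A,\mathcal P_B$ are cutters, $\gamma,\mu\in(0,2)$ and $\lambda\in(0,1]$. They give conditions for convergence and show that linear regularity of the sets does not by itself imply a linear rate. They also allow $\gamma,\mu$ to vary, and in their Section 5.1 they propose comparing the different parameter choices.

A linear rate is restored if every cut has length at least a fixed fraction $\eta$ of the distance to the set. This goes back to the linearly focusing algorithms of Bauschke and Borwein [1]. The closest results for (1) are those of Cegielski, Reich and Zalas [2, 3] on linearly regular operators. They estimate the progress of a single iteration and do not identify the best parameters.

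For exact projections onto two subspaces with Friedrichs angle $\theta_F$, Fält and Giselsson [6] showed that the best choice, when the relative dimensions are unknown, is $\lambda=1$ and $2-\gamma=2-\mu=2/(1+\sin\theta_F)$. This is Young's formula for successive over-relaxation [11]. In terms of the regularity constant $\kappa$, it reduces the iteration count from order $\kappa^2$ to order $\kappa$. Local extensions to manifolds and certain convex sets appear in [7]. Acceleration of gradient methods is sensitive to inexact information [4], so one may ask how much of this gain survives for cutters.

Write $\eta=\cos\phi$ and $\omega=\sin\phi/(1-\sin\phi)$. For $\kappa$-linearly regular sets we prove three things.

1. For fixed $\eta$, $\lambda$ and $\gamma=\mu$, the worst-case linear rate of (1) as $\kappa\to\infty$ is
$$1-\frac{4\lambda\gamma(2-\gamma)+o(1)}{(\gamma^2+4\tan^2\phi)\,\kappa^2}.$$
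2. For fixed $\eta<1$, the best rate over all constant triples $(\gamma,\mu,\lambda)$ is $1-(2+o(1))/(\omega\kappa^2)$. It is attained by Young's formula, with the angle $\phi$ of the cutters in place of the angle between the sets.
3. For all $\kappa\ge8$ and $\eta\in(0,1]$, the optimal number of iterations per digit has order $\kappa+\omega\kappa^2$. Variable parameters, full reflections and averaging over the history improve only the universal constant.

The endpoint $\eta=1$ is included for completeness; our subject is $\eta<1$. Since $\omega\sim\sqrt{2(1-\eta)}$ as $\eta\to1$, a small loss in the length of the cuts is paid for through its square root.

**Outline.** Section 2 fixes notation. Section 3 treats constant parameters. Section 4 constructs subgradient projectors that are slow for every schedule, and Section 5 records what remains open.

## 2 Background and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $A,B\subset\mathcal H$ are closed and convex, and $C=A\cap B\neq\emptyset$. We write $P_S$ for the metric projection onto $S$. The pair $\{A,B\}$ is *$\kappa$-linearly regular* if
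$$d(x,C)\le\kappa\max\{d(x,A),d(x,B)\}\qquad\text{for all }x.$$

**Definition 1.** A map $\mathcal P_S$ with fixed point set $S$ is a *cutter* if its displacement $u=x-\mathcal P_Sx$ satisfies
$$\langle u,x-b\rangle\ge\|u\|^2\qquad\text{for all }x\in\mathcal H,\ b\in S.\tag{2}$$
It has *depth* $\eta\in(0,1]$ if $\|u\|\ge\eta\,d(x,S)$ for all $x$. A *$(\kappa,\eta)$-problem* is a $\kappa$-linearly regular pair together with a cutter of depth $\eta$ for each set.

Depth is the modulus of linear regularity of an operator used in [2, 3]. The only cutter of depth $1$ is $P_S$.

The *subgradient projector* of a continuous convex function $f$ sends $x$ to $x-f(x)f'(x)/\|f'(x)\|^2$ when $f(x)>0$, where $f'(x)$ is a selected subgradient, and fixes all other points. It is a cutter for $\{f\le0\}$ when this set is nonempty.

We write $\eta=\cos\phi$ with $\phi\in[0,\pi/2)$, and set
$$\sigma=\tan\phi,\qquad \omega=\frac{\sin\phi}{1-\sin\phi}=\sigma\bigl(\sigma+\sqrt{1+\sigma^2}\bigr),\qquad K=\kappa+\omega\kappa^2.$$
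To the parameters of (1) we attach $\alpha=2-\gamma$, $\beta=2-\mu$ and
$$h=1-\frac{\alpha\beta}{\alpha+\beta}\in(0,1),\qquad \nu=\sqrt{h^2+\sigma^2},\qquad \Gamma=\frac{4\lambda h(1-h)}{\nu^2}.$$
When $\gamma=\mu$ we have $h=\gamma/2$.

**Definition 2.** The *worst-case exponent* of (1) is
$$\rho=\rho(\kappa,\eta;\gamma,\mu,\lambda)=\inf\ \liminf_{n\to\infty}\Bigl(-\frac1n\log d(\mathcal T^nx_0,C)\Bigr).$$
The infimum is over all $(\kappa,\eta)$-problems in all Hilbert spaces and all starting points. The worst-case linear rate is $e^{-\rho}$.

**Lemma 1.** *Let $\mathcal P_S$ be a cutter of depth $\eta$, let $u=x-\mathcal P_Sx$, and let $y=\mathcal R_S^\gamma x=x-\alpha u$. Then:*

1. *$\|y-w\|^2\le\|x-w\|^2-\alpha\gamma\|u\|^2+2\alpha\langle u,w-b\rangle$ for all $w\in\mathcal H$ and $b\in S$;*
2. *$\|\tfrac12(x+y)-P_Sx\|^2\le(\gamma^2/4+\sigma^2)\|u\|^2$.*

*Proof.* For the first claim, expand $\|x-w-\alpha u\|^2$ and use (2). For the second, put $e=x-P_Sx$. Depth gives $\|e\|^2\le(1+\sigma^2)\|u\|^2$, and (2) gives $\langle e,u\rangle\ge\|u\|^2$. Hence
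$$\|e-\tfrac\alpha2u\|^2\le(1+\sigma^2-\alpha+\alpha^2/4)\|u\|^2=(\gamma^2/4+\sigma^2)\|u\|^2.\qquad\square$$

## 3 Convergence rates with constant parameters

We estimate a whole block of iterations at once. If the cuts in the block are long, Fejér monotonicity gives progress. If they are short, an average of the projected points is nearly feasible, and the last iterate is close to that average.

The proof borrows two devices. One is the telescoping of residuals used in ergodic estimates for splitting methods [8]. The other is the comparison of the last iterate with earlier points, used for subgradient methods [10].

**Proposition 1.** *Let $\gamma=\mu$ and let $x_n=\mathcal T^nx_0$ for a $(\kappa,\eta)$-problem. Then $d(x_n,C)$ is nonincreasing. For every $\theta>0$ and integer $N\ge1$,*
$$d(x_N,C)\le\max\bigl\{e^{-\theta^2\Gamma N/\kappa^2},\ \Phi\bigr\}\,d(x_0,C),\tag{3}$$
*where*
$$\Phi=\Bigl(1+\frac1\kappa\Bigr)\Bigl(\theta+\frac{\kappa}{2\lambda N}\Bigr)+\left(\frac{2(1+\sigma^2)+12\nu N}{\nu^2\kappa^2}\,\theta^2+\frac{6\theta}{\nu\kappa}\right)^{1/2}.$$

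*Proof.* Write
$$u_n=x_n-\mathcal P_Ax_n,\quad y_n=x_n-\alpha u_n,\quad v_n=y_n-\mathcal P_By_n,\quad z_n=y_n-\alpha v_n,$$
so that $x_{n+1}=(1-\lambda)x_n+\lambda z_n$. Put $D=d(x_0,C)$ and define $E\ge0$ by
$$2NE^2=\sum_{n<N}\bigl(\|u_n\|^2+\|v_n\|^2\bigr).$$

For $w\in C$, Lemma 1(1) with $b=w$ and convexity of the squared norm give
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-\lambda\alpha\gamma\bigl(\|u_n\|^2+\|v_n\|^2\bigr).$$
Thus $d(x_n,C)$ is nonincreasing. Taking $w=P_Cx_0$ and noting that $\lambda\alpha\gamma=\Gamma\nu^2$, we obtain $\|x_n-x_0\|\le2D$ and
$$d(x_N,C)^2\le D^2-2\Gamma N\nu^2E^2.\tag{4}$$

Next let $a_j=P_Ax_j$, $b_j=P_By_j$ and $g_n=\sum_{j\le n}(a_j-b_j)$. By Lemma 1(2), $a_j$ is within $\nu\|u_j\|$ of $(x_j+y_j)/2$, and $b_j$ is within $\nu\|v_j\|$ of $(y_j+z_j)/2$. The difference of these midpoints is $(x_j-x_{j+1})/(2\lambda)$, which telescopes. By Cauchy–Schwarz,
$$\|g_n\|\le2N\nu E+D/\lambda\qquad(n<N).\tag{5}$$

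Let $\bar a\in A$ and $\bar b\in B$ be the means of the $a_j$ and the $b_j$ over $0\le j<N$. Their midpoint is at distance $\|g_{N-1}\|/(2N)$ from each of them. Linear regularity at this midpoint yields
$$d(\bar a,C)\le(\kappa+1)\Bigl(\nu E+\frac{D}{2\lambda N}\Bigr).\tag{6}$$

To compare $x_N$ with $\bar a$, apply Lemma 1(1) with $w=a_j$. Choose $b=a_j$ for the cut of $A$ and $b=b_j$ for the cut of $B$. After averaging with weight $\lambda$, this gives
$$\|x_{n+1}-a_j\|^2\le\|x_n-a_j\|^2+2\lambda\alpha\langle v_n,a_j-b_j\rangle.$$
Sum over $n=j,\dots,N-1$, and then over $j$:
$$N\|x_N-\bar a\|^2\le\sum_{j<N}\|x_N-a_j\|^2\le\sum_{j<N}\|x_j-a_j\|^2+2\lambda\alpha\sum_{n<N}\langle v_n,g_n\rangle.$$
We have $\|x_j-a_j\|^2\le(1+\sigma^2)\|u_j\|^2$ and $\sum_{n<N}\|v_n\|\le\sqrt2NE$. Together with (5), $\alpha\le2$ and $\lambda\le1$, these give
$$\|x_N-\bar a\|^2\le2(1+\sigma^2)E^2+12\nu NE^2+6DE.\tag{7}$$

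If $E\ge\theta D/(\nu\kappa)$, then (4) gives the first bound in (3). Otherwise (6) and (7) give $d(x_N,C)\le\Phi D$. $\square$

**Remark 1.** Any ball centred in $C$ and containing $x_0$ also contains every $x_n,y_n,a_n,b_n$. Depth and regularity are therefore needed only on such a ball, which is the local form of regularity used in [5].

**Theorem 1.** *Fix $\eta\in(0,1]$, $\gamma,\mu\in(0,2)$ and $\lambda\in(0,1]$, and let $\kappa\to\infty$.*

1. *We have $\kappa^2\rho\le\Gamma+O(\kappa^{-1})$, as witnessed by two lines in $\mathbb R^3$ with subgradient projectors. If $\eta<1$, this estimate is uniform in $\gamma,\mu,\lambda$.*
2. *If $\gamma=\mu$, then $\kappa^2\rho=\Gamma+O(\kappa^{-1/3})$.*

*Proof.* (1) We construct a slow planar orbit and then tilt the two sets out of its plane. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and $\mathbb C$ with $\mathbb C\times\{0\}$. Let $0<\varepsilon\le1/2$. The constants in all terms $O(\varepsilon^k)$ below depend only on $\sigma$.

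By the intermediate value theorem there are $s,t\in(0,2\varepsilon)$ with
$$s=\frac{\beta\varepsilon}{\alpha+\beta}\bigl(1-(\alpha-1)s^2\bigr),\qquad t=\frac{\alpha\varepsilon}{\alpha+\beta}\bigl(1-(\beta-1)t^2\bigr).$$
In particular $s+t=\varepsilon+O(\varepsilon^3)$. Define
$$x=1,\quad p=\frac{x}{1+is},\quad y=x-\alpha(x-p),\quad q=\frac{y}{1-it},\quad z=y-\beta(y-q).$$
Then $x-p=isp$ is orthogonal to $p$, and $y-q=-itq$ is orthogonal to $q$. Moreover,
$$\frac yx=\frac{1-i(\alpha-1)s}{1+is},\qquad \frac zy=\frac{1+i(\beta-1)t}{1-it}.$$
By the choice of $s$ and $t$, these ratios have arguments $-\chi$ and $\chi$, where $\chi=\arctan((1-h)\varepsilon)$. Hence $z=rx$ with $r>0$, and
$$r^2=\Bigl(1-\frac{\alpha\gamma s^2}{1+s^2}\Bigr)\Bigl(1-\frac{\beta\mu t^2}{1+t^2}\Bigr)=1-2h(1-h)\varepsilon^2+O(\varepsilon^4).\tag{8}$$

Let $A$ and $B$ be the lines spanned by
$$a=(p,\ \sigma|x-p|)\qquad\text{and}\qquad b=(q,\ -\sigma|y-q|).$$
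The unit vector $n_A=(x-p)/|x-p|$ is orthogonal to $A$. Consequently
$$f(w)=\max\{\eta\,d(w,A),\ \langle n_A,w\rangle\}$$
has zero sublevel set $A$. Select the subgradient $n_A$ whenever the second term attains the maximum. At those points the cut has length $\langle n_A,w\rangle\ge\eta\,d(w,A)$, and elsewhere it is the exact projection. Thus the subgradient projector has depth $\eta$.

Since
$$\langle n_A,x\rangle=|x-p|=\eta\|x-a\|\ge\eta\,d(x,A),$$
this projector maps $x$ to $p$. The same construction for $B$, with $n_B=(y-q)/|y-q|$, maps $y$ to $q$. Both projectors are positively homogeneous, so
$$\mathcal T^nx=(1-\lambda+\lambda r)^nx.\tag{9}$$

It remains to check regularity. The directions of $a$ and $b$ have latitudes $\arctan(\sigma s)$ and $-\arctan(\sigma t)$. Their longitudes differ by
$$\arctan s+\arctan t-\chi=h\varepsilon+O(\varepsilon^3).$$
By the haversine formula, the angle $\Theta$ between them satisfies
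$$\sin^2(\Theta/2)=\nu^2\varepsilon^2/4+O(\varepsilon^4).$$
Choose $\varepsilon=2(1+1/\kappa)/(\nu\kappa)$. For large $\kappa$, the angle $\Theta$ is acute and $\sin(\Theta/2)\ge1/\kappa$. Every line through the origin makes an angle of at least $\Theta/2$ with $A$ or with $B$. Hence $C=\{0\}$ and the pair is $\kappa$-linearly regular.

Now (8) and (9) give
$$\rho\le\lambda h(1-h)\varepsilon^2+O(\varepsilon^4)=\Gamma\kappa^{-2}+O(\kappa^{-3}).$$
If $\eta<1$, then $\nu\ge\sigma>0$ and $\Gamma\le\sigma^{-2}$, so all these estimates are uniform in the parameters.

(2) Apply Proposition 1 with $N=\lceil\kappa^{4/3}\rceil$. There is $M>0$, depending only on $\eta,\gamma,\lambda$, such that $\Phi\le\theta+M\kappa^{-1/3}$ for all $\theta\in(0,1]$ and $\kappa\ge1$.

For large $\kappa$ take $\theta=1-2M\kappa^{-1/3}$. Then $\Phi\le1-M\kappa^{-1/3}$, while the exponential in (3) is $1-O(\kappa^{-2/3})$. The exponential is therefore the larger term. Applying (3) to successive blocks gives $\rho\ge\theta^2\Gamma/\kappa^2$, which with part (1) proves the claim. $\square$

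**Corollary 1.** *For fixed $\eta\in(0,1)$,*
$$\lim_{\kappa\to\infty}\ \kappa^2\sup_{\gamma,\mu\in(0,2),\ \lambda\in(0,1]}\rho=\frac2\omega=\frac{2(1-\sin\phi)}{\sin\phi}.$$
*The same limit is obtained with the fixed parameters $\lambda=1$ and $2-\gamma=2-\mu=2/(1+\sin\phi)$.*

*Proof.* Put $h_*=\omega/(1+2\omega)=\sin\phi/(1+\sin\phi)$. Since $\omega^2=(1+2\omega)\sigma^2$,
$$h^2+\sigma^2-2\omega h(1-h)=(1+2\omega)(h-h_*)^2.$$
Hence $\Gamma\le2/\omega$, with equality when $\lambda=1$ and $h=h_*$. The uniform estimate in Theorem 1(1) bounds the supremum from above, and Theorem 1(2) with $\gamma=\mu=2h_*$ bounds it from below. $\square$

**Example 1.** The last figure of [5] compares $(\gamma,\mu,\lambda)=(\frac1{10},\frac1{10},\frac12)$ with $(1,1,1)$. For these triples, the limits of $\kappa^2\rho$ are
$$\frac{38}{1+400\sigma^2}\qquad\text{and}\qquad\frac{4}{1+4\sigma^2}.$$
With exact projections the first is $9.5$ times the second. The ranking reverses once $\eta<\sqrt{724/741}\approx0.988$. At $\eta=0.99$, even the best triple improves on $(1,1,1)$ only by a factor of about $3.3$.

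Proposition 1 also gives a bound with no asymptotics.

**Theorem 2.** *Let $\kappa\ge8$ and $\eta\in(0,1]$. Choose $\lambda=1$ and*
$$\gamma=\mu=2\max\Bigl\{\frac{\sin\phi}{1+\sin\phi},\ \frac1\kappa\Bigr\}.$$
*Then for every $(\kappa,\eta)$-problem and all $x_0$ and $n$,*
$$d(\mathcal T^nx_0,C)\le1.1\,e^{-n/(200K)}\,d(x_0,C).$$

*Proof.* Take $\theta=1/20$ and $N=\lceil4\kappa\rceil\le33\kappa/8$. Since $\nu\kappa\ge1$ and $\sigma\le\nu$,
$$\Phi\le\frac98\Bigl(\frac1{20}+\frac18\Bigr)+\Bigl(\frac{52}{400}+\frac3{10}\Bigr)^{1/2}<0.9.$$
Also $\Gamma\le4/h\le4\kappa$, so $\theta^2\Gamma N/\kappa^2<0.05$. The exponential is again the larger term in (3). Iterating, and using monotonicity within the last block, gives
$$d(\mathcal T^nx_0,C)\le e^{0.05}\,e^{-\Gamma n/(400\kappa^2)}\,d(x_0,C).$$

It suffices to show that $1/\Gamma\le1/(2\kappa)+\omega/2$. If $h=h_*$, then $1/\Gamma=\omega/2$. Otherwise $h_*<h=1/\kappa\le1/8$, and we write
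$$\frac1\Gamma=\frac{h}{4(1-h)}+\frac{\sigma^2}{4h(1-h)}.$$
The first term is at most $1/(2\kappa)$. The second is zero if $\sigma=0$. If $\sigma>0$, it is at most its value at $h_*$, and hence at most $\omega/2$. $\square$

## 4 Implementations that are slow for every schedule

The problem in Theorem 1 was built after the parameters were chosen. We now construct a single problem for each $\kappa$ and $\eta$ on which no choice of parameters does essentially better than Theorem 2.

**Definition 3.** A *hull sequence* is a sequence satisfying
$$x_{n+1}\in\operatorname{conv}\{x_j,\ \mathcal R_A^0x_j,\ \mathcal R_B^0x_j:\ 0\le j\le n\}.$$

An iteration of (1) with any $\gamma_n,\mu_n\in[0,2]$ and $\lambda_n\in[0,1]$ consists of two steps of a hull sequence. The definition also covers simultaneous cuts, arbitrary orders of the sets, anchoring at $x_0$, and restarts from averages. The coefficients may be chosen with complete knowledge of the problem.

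The idea is to find cuts that are nearly as long as projections but noticeably short in one coordinate. Consider a subgradient projector of a convex function $F:\mathbb R^2\to\mathbb R$, and let $W=\{F\le0\}$. For $m>0$, call the projector *$m$-damped* if
$$\{w_1\le0,\ w_2=0\}\subset W\subset\{w_1+w_2\le0,\ w_2\le0\}\tag{10}$$
and its displacement $u=(u_1,u_2)$ at every $w$ satisfies
$$0\le u_1\le\frac{\max\{w_1,0\}}{1+m}.\tag{11}$$

**Example 2 (deep cuts).** Let $\sigma>0$, $n_t=(\cos t,\sin t)$ and
$$F(w)=\max_{\pi/4\le t\le\pi/2}e^{\sigma t}\langle n_t,w\rangle.$$
We claim that its subgradient projector has depth $\eta$ and is $\sigma$-damped.

Here $W$ is the right-hand set in (10). A point outside $W$ has the form $w=\|w\|n_\psi$ with $-\pi/4<\psi<\pi$. Where $e^{\sigma t}\cos(t-\psi)$ is positive, its logarithmic derivative is $\tan\phi-\tan(t-\psi)$. The unique maximiser $t$ is therefore the point of $[\pi/4,\pi/2]$ nearest to $\psi+\phi$, and
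$$u=\|w\|\cos(t-\psi)\,n_t.$$

If $0\le t-\psi\le\phi$, then $\|u\|\ge\eta\|w\|\ge\eta\,d(w,W)$. Otherwise either $t=\pi/4>\psi$ or $t=\pi/2<\psi$. In these cases $w-u$ is a positive multiple of $n_{-\pi/4}$ or of $n_\pi$, so it lies in $W$ and $\|u\|\ge d(w,W)$. This proves the claim about depth.

If $t=\pi/2$, then $u_1=0$. If $t<\pi/2$, then $u_1>0$ and $\phi\le t-\psi<\pi/2$. Expanding $\cos\psi=\cos(t-(t-\psi))$ gives
$$w_1=u_1\bigl(1+\tan t\,\tan(t-\psi)\bigr)\ge(1+\sigma)u_1.$$
This proves (11).

For small $\sigma$, these cuts lose only about $\sigma^2/2$ in relative length, but at least about $\sigma$ in the first coordinate. This difference produces the square root in the final bound.

**Example 3 (shallow cuts).** Let $\sigma>1$ and
$$F(w)=\max\{2|w_2|,\ w_1/\sigma+|w_2|\}.$$
Now $W$ is the left-hand set in (10). Let $w\notin W$, and put $\operatorname{sgn}0=1$.

If $w_1\le\sigma|w_2|$, select the subgradient $(0,2\operatorname{sgn}w_2)$. Then $u=(0,w_2)$ and $d(w,W)\le\sqrt{1+\sigma^2}\,\|u\|$. Otherwise select $(1/\sigma,\operatorname{sgn}w_2)$. Then
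$$\|u\|=\eta\,(w_1+\sigma|w_2|)\ge\eta\|w\|,\qquad u_1=\eta\|u\|\le\frac{2w_1}{1+\sigma^2}.$$
So this projector has depth $\eta$ and is $m$-damped with $m=(\sigma^2-1)/2$.

We now place two copies of a damped projector in $\mathbb R^3$.

**Lemma 2.** *Suppose that $F$ has an $m$-damped subgradient projector of depth $\eta$. Let $0<s\le1/4$ and $c=\sqrt{1-s^2}$, and suppose that $L$ satisfies*
$$s/c\le L\le1,\qquad mL\ge sc(1+L^2).\tag{12}$$
*Then there is a $(\sqrt{3+2/s^2},\eta)$-problem in $\mathbb R^3$, with subgradient projectors, for which $x_0=(1,0,0)$ has $d(x_0,C)=1$ and every hull sequence from $x_0$ satisfies*
$$d(x_n,C)\ge(1-q)^n,\qquad\text{where}\quad q=\frac{2s(s+cL)}{1+m}\le\frac58.$$

*Proof.* For $x=(\xi_1,\xi_2,\xi_3)$ put $Q_\pm x=(s\xi_1\pm c\xi_2,\ \pm\xi_3)$. Let $A$ and $B$ be the zero sublevel sets of $F\circ Q_+$ and $F\circ Q_-$, with the subgradients induced by those selected for $F$.

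The rows of $Q_+$ are orthonormal. Hence $d(x,A)=d(Q_+x,W)$, and the displacement at $x$ is $Q_+^{\mathsf T}u$, where $u$ is the planar displacement at $Q_+x$. The same holds for $B$, so both projectors have depth $\eta$.

By (10),
$$C=\{x:\ \xi_3=0,\ s\xi_1+c|\xi_2|\le0\}.$$
In particular $d(x,C)\ge\xi_1$ and $d(x_0,C)=1$. Let $\delta=\max\{d(x,A),d(x,B)\}$. Again by (10),
$$|\xi_3|\le\delta,\qquad s\xi_1+|c\xi_2+\xi_3|\le\sqrt2\,\delta.$$
Thus $(\xi_1-\sqrt2\delta/s,\ \xi_2+\xi_3/c,\ 0)$ belongs to $C$. Its distance from $x$ is at most $\sqrt{3+2/s^2}\,\delta$, which proves regularity.

Consider the increasing sequence of convex sets
$$Z_n=\{x:\ |\xi_2|\le L\xi_1,\ \xi_1\ge(1-q)^n\}.$$
Since $x_0\in Z_0$, it suffices to show that both reflections map $Z_n$ into $Z_{n+1}$. The symmetry $(\xi_1,\xi_2,\xi_3)\mapsto(\xi_1,-\xi_2,-\xi_3)$ preserves $Z_n$ and exchanges the reflections, so we treat only $\mathcal R_A^0$.

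Let $x\in Z_n$. The first two coordinates of its image are
$$\xi_1'=\xi_1-2su_1,\qquad \xi_2'=\xi_2-2cu_1.$$
If $s\xi_1+c\xi_2\le0$, they are unchanged. Otherwise $-(s/c)\xi_1<\xi_2\le L\xi_1$, and (11) gives $\xi_1'\ge(1-q)\xi_1$. Also
$$L\xi_1'-\xi_2'=L\xi_1-\xi_2+2(c-sL)u_1\ge0$$
and
$$L\xi_1'+\xi_2'\ge L\xi_1+\xi_2-\frac{2(c+sL)}{1+m}(s\xi_1+c\xi_2).$$
The last expression is affine in $\xi_2$. Its values at the two ends of the range of $\xi_2$ are
$$(L-s/c)\,\xi_1\qquad\text{and}\qquad\frac{2\xi_1}{1+m}\bigl(mL-sc(1+L^2)\bigr).$$
Both are nonnegative by (12), so $\mathcal R_A^0x\in Z_{n+1}$. $\square$

**Theorem 3.** *Let $\kappa\ge8$ and $\eta\in(0,1]$. There are a $(\kappa,\eta)$-problem with subgradient projectors and a point $x_0\notin C$ such that every hull sequence from $x_0$ satisfies*
$$d(x_n,C)\ge e^{-300n/K}\,d(x_0,C)\qquad\text{for all }n.$$
*If $\sigma\ge4/\kappa$, the sets are polyhedral cones in $\mathbb R^3$. Otherwise they are closed affine subspaces of $\ell_2$.*

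*Proof.* Suppose first that $\sigma\ge4/\kappa$. Use Example 2 if $\sigma\le2$, and Example 3 if $\sigma>2$. In both cases $m\ge4/\kappa$ and $\omega\le6m$, so $K\le\frac{25}4m\kappa^2$.

Put $s=2/\kappa$ and $L=2s/\min\{m,1\}$. Then $s/c\le L\le1$ and $mL\ge2s$, so (12) holds. Moreover $3+2/s^2\le\kappa^2$, and
$$q\le\frac{2s^2}{1+m}\Bigl(1+\frac2{\min\{m,1\}}\Bigr)\le\frac{6s^2}m\le\frac{150}K.$$
The conclusion follows from Lemma 2, because $1-q\ge e^{-2q}$ on $[0,5/8]$.

Now suppose that $\sigma<4/\kappa$. Then $\omega\le2\sigma$ and $K\le9\kappa$. Here the classical chain construction [9, Section 2.1] suffices. Put $r=1-2/\kappa$ and consider the equations
$$\xi_1=1,\qquad \xi_2=r\xi_1,\qquad \xi_3=r\xi_2,\qquad\dots$$
in $\ell_2$. Let the odd-numbered equations define $A$ and the even-numbered ones define $B$. Use exact projections, which are the subgradient projectors of the distance functions. The only feasible point is $x^*=(1,r,r^2,\dots)$.

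If $V$ is the right shift, the vector of residuals at $x$ is $(\operatorname{Id}-rV)(x-x^*)$. The equations defining each set involve disjoint groups of coordinates, so
$$(1-r)\|x-x^*\|\le\|(\operatorname{Id}-rV)(x-x^*)\|\le\sqrt{2d(x,A)^2+2d(x,B)^2}.$$
This proves $\kappa$-linear regularity. By induction, the $n$th term of a hull sequence from $x_0=0$ is supported on the first $n$ coordinates. Therefore
$$\|x_n-x^*\|\ge r^n\|x^*\|\ge e^{-36n/K}\|x^*\|.\qquad\square$$

Theorems 2 and 3 together give the following.

**Corollary 2.** *Let $\kappa\ge8$, $\eta\in(0,1]$ and $0<\varepsilon\le1/2$. Among methods that generate hull sequences, the optimal worst-case number of steps needed to reduce $d(\cdot,C)$ by the factor $\varepsilon$ on $(\kappa,\eta)$-problems is*
$$\Theta\left(\Bigl(\kappa+\frac{\sqrt{1-\eta^2}}{1-\sqrt{1-\eta^2}}\,\kappa^2\Bigr)\log\frac1\varepsilon\right),$$
*with universal constants. Iteration (1) attains this order with constant parameters.*

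**Remark 2.** For deep cuts and large $\kappa$, the possible gain from a schedule is much smaller than these constants suggest. Fix $\sigma\in(0,1)$ and apply Lemma 2 to Example 2, with $s^2=2/(\kappa^2-3)$ and $L=(1+s)s/\sigma$. For large $\kappa$, condition (12) holds and $q=(4+o(1))/(\sigma\kappa^2)$.

Every schedule in (1) therefore has worst-case exponent at most $(8+o(1))/(\sigma\kappa^2)$. Asymptotically this is $4\omega/\sigma$ times the optimum in Corollary 1, and that factor tends to $4$ as $\eta\to1$.

## 5 Discussion

### 5.1 Further investigation

Two constants remain undetermined. For $\gamma\ne\mu$, Theorem 1 gives only an upper bound on $\rho$. That is enough to optimise over all triples, but it does not give the rate of each asymmetric triple. We also do not know whether variable parameters can improve the constant $2/\omega$ in Corollary 1.

Theorem 3 uses the convexity in Definition 3. It says nothing about momentum, relaxation factors above $2$, or projections onto intersections of stored cuts. Our three-dimensional examples also use functions that are nonsmooth at the origin, and smooth constraints may behave better.

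### 5.2 Conclusion

For cutters of fixed depth $\eta<1$, no schedule in (1) removes the quadratic dependence of the worst-case iteration count on $\kappa$. An asymptotically best constant relaxation factor is $2/(1+\sqrt{1-\eta^2})$, which depends only on the cutters. Reaching order $\kappa$ requires cuts whose length agrees with the distance to the set up to a relative error $O(\kappa^{-2})$.
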